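\documentclass[oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}[proposition]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Alg}{\textsc{DPSparse}}
\newcommand{\Query}{\textsc{Query}}
\DeclareMathOperator{\tr}{Tr}
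\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\title{\Alg: How Far Must a Privately Fine-Tuned Model Move?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the loss has low effective rank, DPZero finds a stationary point privately, from forward passes alone, with an error that is nearly independent of the model size $d$. Its update, however, grows with $d$ and alters every pretrained weight. We determine how much of this is necessary. Every private algorithm must move a Euclidean distance of order $\sqrt d$ on some losses of effective rank two. Yet a new zeroth-order algorithm, \Alg, reaches the error of DPZero, up to logarithmic factors, while changing a number of weights that does not depend on $d$. This number is optimal up to a constant even among nonprivate algorithms, and no sparsity of gradients or solutions is assumed. More generally, we find the smallest possible size of a private update, up to logarithmic factors, in every symmetric norm and every quadratic form.
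\end{abstract}

\section{Introduction}

Fine-tuning starts from pretrained weights $x_0\in\R^d$ and seeks an approximate stationary point of
\begin{equation}
F_S(x):=\frac1n\sum_{i=1}^n f(x;\xi_i),
\end{equation}
where $S=(\xi_1,\dots,\xi_n)$ is a sensitive dataset. Zhang, Li, Thekumparampil, Oh and He \cite{dpzero} showed that this can be done with differential privacy (DP) and without backpropagation. If the Hessian of $F_S$ has effective rank $r$, their algorithm DPZero has expected squared gradient norm $\tilde\cO(\sqrt r/(n\varepsilon))$.

The dimension has almost left the error bound, but it remains in the update $x-x_0$. Each step of DPZero is a noisy multiple of a dense vector of length $\sqrt d$. The analysis succeeds because $F_S$ is insensitive to most of this motion. Other things may be sensitive to it, such as the loss on earlier tasks, or the cost of storing and inspecting the update. Without privacy the motion can be avoided: gradient flow finds a point with gradient norm $\alpha$ within distance $\Delta/\alpha$, where $\Delta$ is the initial optimality gap.

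This leads to our question: \emph{how small can the update be, if it must be private and as accurate as that of DPZero?} We answer it in three steps.

\medskip
$\bullet$ We prove a lower bound on the update of every $(\varepsilon,\delta)$-DP algorithm, whatever its access to the losses (Theorem~\ref{thm:lower} in Section~\ref{sec:lower}). It shows that a Euclidean displacement of order $\sqrt d$ is unavoidable, already for convex losses with $r=2$.

$\bullet$ We introduce \Alg{} (Algorithm~\ref{alg:sparse}), which changes only $\cO(r\ell\Delta/\alpha^2)$ weights, where $\ell$ is the smoothness constant (Theorem~\ref{thm:upper} in Section~\ref{sec:upper}). This count is optimal. The algorithm uses the same assumption as DPZero and matches its error and its number of forward passes up to logarithmic factors. The difficulty is that nothing is known in advance about which weights matter, or about the scale of their gradients and curvatures.

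$\bullet$ We show that the two bounds meet in every symmetric norm and every quadratic form (Theorem~\ref{thm:main}). The answer is an explicit formula. As $d$ grows, privacy enlarges the optimal update by a power of $d$ in $\ell_p$ for every $1<p<\infty$. It costs at most logarithmic factors in $\ell_1$ and $\ell_\infty$, and a constant factor in the number of changed weights.

\subsection{Related Works}

\paragraph{Dimension-independent optimization.}
Private rates that avoid the dimension are known for generalized linear models \cite{song} and under spectral conditions \cite{li,ma}. DPZero \cite{dpzero}, also studied in \cite{tang}, obtains such a rate for the zeroth-order fine-tuning of \cite{mezo}. See \cite{arora,lowy} for dimension-dependent private rates, and \cite{peng} for nonprivate zeroth-order bounds under trace conditions. These works optimize the error or the number of queries. Our objective is the size of the update.

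\paragraph{Sparse updates.}
Without privacy, coordinate descent with known coordinate-wise curvatures needs a number of steps governed by their sum \cite{nesterov,nutini}. The closest private methods are private Frank--Wolfe \cite{talwar} and private greedy coordinate descent \cite{mangold}. For convex losses, they depend logarithmically on $d$ when the solution has small $\ell_1$ norm relative to public coordinate-wise bounds. In our setting the solution can have $\ell_1$ norm of order $\sqrt d$, and their bounds become polynomial in $d$. Restricting DP-SGD to fewer coordinates is also considered in \cite{zhangxie}. We know of no earlier private algorithm, of any order, with a sparse update and a nearly dimension-independent rate under Assumption~\ref{asp:rank} alone.

Our algorithm borrows subsampling at geometric rates \cite{indyk,monem}, index recovery by bit tests \cite{cormode}, the $\ell_2$-sampling estimator \cite{clarkson}, and individual privacy budgets \cite{feldman}.

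\paragraph{Lower bounds.}
Private optimization over a Euclidean ball is dimension-dependent \cite{bst}, even for generalized linear models \cite{song}. The Euclidean case of Theorem~\ref{thm:lower} is a quantitative relative of these facts. A recent obstruction for mean estimation appears in \cite{gaucher}. Our proof uses fingerprinting \cite{buv,dssuv} in a Bayesian form, as in \cite{narayanan}, together with the padding and duplication of records \cite{buv,su}. We combine this with the split of a vector into head and tail that is familiar from Rademacher sums \cite{ms}.

\section{Preliminaries}

\paragraph{Notation.}
We translate so that $x_0=0$, and assume $d\ge2$. The Euclidean norm is $\norm{\cdot}$, the number of nonzero entries is $\norm{\cdot}_0$, and $\norm{x}_W^2=x^\top Wx$ for $W\succeq0$. The operator norm is $\norm{W}_2$. The map $\clip_C$ is the projection onto the centered ball of radius $C$. A point is $\alpha$-stationary if $\norm{\nabla F_S(x)}\le\alpha$. The letter $c$ denotes positive absolute constants that may vary. The symbols $\tilde\cO,\tilde\Omega,\tilde\Theta$ hide powers of $\log(nd/\delta)$.

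\subsection{Differential Privacy}

\begin{definition}[\cite{dmns}]
An algorithm $\cA$ is $(\varepsilon,\delta)$-DP if $\Prob(\cA(S)\in E)\le e^\varepsilon\,\Prob(\cA(S')\in E)+\delta$ for every event $E$ and all datasets $S,S'$ that differ in one entry.
\end{definition}

For datasets that differ in $n_0$ entries, the same inequality holds with parameters $(n_0\varepsilon,\,n_0e^{n_0\varepsilon}\delta)$. An algorithm is $\rho$-zCDP \cite{bunsteinke} if the log-likelihood ratio $\mathcal L$ between neighboring datasets satisfies $\E e^{t\mathcal L}\le e^{t(t+1)\rho}$ for all $t\ge0$. The parameter $\rho$ adds under adaptive composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

\subsection{Effective Rank and the Size of an Update}

We use the assumption of \cite{dpzero}, with a name for the initial gap.

\begin{assumption}\label{asp:rank}
Each $f(\cdot;\xi_i)$ is $L$-Lipschitz and $\ell$-smooth. The average $F_S$ is twice differentiable, and $F_S(0)-\min F_S\le\Delta$. Some matrix $H\succeq0$ with $\norm H_2\le\ell$ and $\tr H\le r\norm H_2$ satisfies $-H\preceq\nabla^2F_S\preceq H$ everywhere.
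\end{assumption}

Algorithms know $L,\ell,r,\Delta$ but not $H$. For a target accuracy $\alpha$, put
\[
D:=\frac{\Delta}{\alpha},\qquad K:=\Big(\frac{\alpha n\varepsilon}{L}\Big)^2,\qquad \bar K:=\min\{\lceil K\rceil,d\}.
\]
Gradient flow reaches an $\alpha$-stationary point along a path of length at most $D$. Up to logarithms, $K$ is the number of averages of scale $L$ that the Gaussian mechanism can release with error $\alpha$. Throughout the paper,
\begin{equation}\label{eq:regime}
r\ge2,\qquad \varepsilon\le1,\qquad 0<\delta\le\frac1{100n},\qquad K\ge1,\qquad \alpha\le\frac1{72}\min\Big\{L,\frac{\ell\Delta}{L}\Big\}.
\end{equation}

\begin{definition}
A set $\mathcal U\subseteq\R^d$ is \emph{attainable} if some $(\varepsilon,\delta)$-DP algorithm, on every dataset satisfying Assumption~\ref{asp:rank}, returns an $\alpha$-stationary point in $\mathcal U$ with probability at least $2/3$. The \emph{optimal radius} of a norm or seminorm is the infimum of the radii of its attainable centered balls.
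\end{definition}

A norm $\norm\cdot_X$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Examples are the $\ell_p$, top-$s$, Lorentz and Orlicz norms. Let $\phi(s)$ be the norm of a vector with $s$ ones and $d-s$ zeros. We define
\begin{equation}\label{eq:gamma}
\Lambda_X:=\max_{\norm x=1}\norm x_X,\qquad
\Gamma_X:=\Lambda_X+\sqrt{\frac d{\bar K}}\ \min_{\bar K\le s\le d}\frac{\phi(s)}{\sqrt s}.
\end{equation}

\section{Private Updates Are Long in High Dimensions}\label{sec:lower}

The bounds in this section allow unlimited computation and full access to the losses. Their proofs are in Appendix~\ref{app:lower}.

\subsection{Privacy Forces a Displacement of Order $\sqrt d$}

\begin{theorem}\label{thm:lower}
Let $\norm\cdot_X$ be a symmetric norm. Suppose that an $(\varepsilon,\delta)$-DP algorithm, on every dataset of convex losses satisfying Assumption~\ref{asp:rank} with $r=2$, returns with probability at least $1/2$ an $\alpha$-stationary point with $\norm x_X\le R$. Then
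\[
R\ \ge\ \frac{c\,D\,\Gamma_X}{\log(2d)}.
\]
The bound $R\ge D\Lambda_X/18$ holds even without privacy.
\end{theorem}

\begin{remark}
For the Euclidean norm, the theorem gives $R=\tilde\Omega\big(L\Delta\sqrt d/(\alpha^2n\varepsilon)\big)$. Thus no projection, weight decay or final denoising step can keep a private model within a dimension-independent distance of $x_0$ and retain a dimension-independent guarantee. The parameter $\delta$ need not shrink with $d$.
\end{remark}

\subsection{Existing Updates Are Denser Than They Need to Be}

A long vector can have few nonzero entries. The lower bound on their number is free of $d$ once $d$ is large.

\begin{proposition}\label{prop:sparse}
There is a dataset satisfying Assumption~\ref{asp:rank} on which every $\alpha$-stationary point has $\norm x_0\ge\frac34\min\{d,\ r\ell\Delta/(16\alpha^2)\}$.
\end{proposition}

DPZero and private gradient descent are far from this bound. Both are \emph{rotation-equivariant}: rotating all the losses about $x_0$ rotates the law of the output.

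\begin{proposition}\label{prop:equiv}
If a rotation-equivariant algorithm attains the $\ell_p$ ball of radius $R$, where $p\ge1$, then $R=\tilde\Omega(D\,d^{1/p}/\sqrt{\bar K})$. No such algorithm attains $\{x:\norm x_0<d\}$.
\end{proposition}

\begin{remark}\label{rem:naive}
One might run DPZero with the directions $u=\pm\sqrt d\,e_j$, where $j$ is uniform. These are sparse and satisfy $\E[uu^\top]=I$. But if the loss depends on a single unknown weight, the method needs $\Omega(d)$ iterations to touch it. The weights to be changed must therefore be chosen from the data.
\end{remark}

\section{\Alg: Private Zeroth-Order Optimization with Optimal Updates}\label{sec:upper}

Write $g=\nabla F_S(x)$. Suppose we could draw $j$ with probability $g_j^2/\norm g^2$. Then the one-sparse vector $(\norm g^2/g_j)\,e_j$ would have mean $g$ and second moment at most $\norm g^2I$, which is what an effective-rank analysis needs. However, $g_j$ may be as small as $\alpha/\sqrt d$, while one record can change it by $L/n$. Three ideas let us imitate this step privately.

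\paragraph{Private choice from a public sample.}
We draw a scale $2^\kappa$, keep each coordinate with probability $4^{-\kappa}$, and give the kept coordinates the values $\pm2^\kappa$. The resulting vector $u$ is public and isotropic. When one term dominates $\sum_ju_jg_j$, its index can be read from the signs of $\cO(\log d)$ directional derivatives. Whichever kept index is selected, the squared influence of record $i$ along it is at most $\sum_ju_j^2\,\partial_jf(x;\xi_i)^2$. This quantity has mean at most $L^2$.

\paragraph{Smallest detectable scale.}
We probe the selected coordinate at the scales $1,2,4,\dots,2^\kappa$ and move at the first scale where the answer is large. This first scale does not depend on $u$. A move of size proportional to $2^h$ requires that the coordinate was kept at rate at most $4^{-h}$. The two factors cancel in the second moment, so the curvature cost is governed by $\tr H$ although the diagonal of $H$ is never estimated.

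\paragraph{One budget per record.}
Sparse directions give heavy-tailed finite differences, so the clipping threshold must be of order $L^2/\alpha$. Calibrating every answer to this threshold would cost a factor $L/\alpha$ in the sample size. We instead bound the sum of each record's squared contributions over the whole run, as in \cite{feldman}.

\medskip
Let $m=1+\lceil\log_2d\rceil$. Fix distinct codewords $\chi_1,\dots,\chi_d\in\{\pm1\}^m$ with first entry $+1$, so that the $2d$ vectors $\pm\chi_j$ are distinct. Given an integer $k$, we set
\begin{equation}\label{eq:param}
\begin{gathered}
M=1+\lfloor\log_4(64md)\rfloor,\quad q=\frac1{128mM},\quad T=\frac kq,\quad \theta=\sqrt{2m}\,\alpha,\quad \eta=\frac{100\Delta}{\theta k},\quad \nu=\frac{\theta q}{300},\\
\sigma=\frac{\nu}{2\sqrt m},\quad C=\frac{mL^2}{2\nu},\quad 0<\lambda\le\frac{\nu}{32\ell md^2},\quad Q=9mL^2T+4mC^2\log(100n).
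\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{$\Query(x,w)$}\label{alg:query}
\begin{algorithmic}[1]
\FOR{$i=1,\dots,n$}
\STATE $a_i\gets\clip_{\min\{C,\sqrt{Q_i}\}}\Big(\dfrac{f(x+\lambda w;\xi_i)-f(x-\lambda w;\xi_i)}{2\lambda}\Big)$, and then $Q_i\gets Q_i-a_i^2$.
\ENDFOR
\ENSURE $\frac1n\sum_ia_i+z$, with a fresh scalar $z\sim\cN(0,\sigma^2)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\Alg}\label{alg:sparse}
\begin{algorithmic}[1]
\REQUIRE Dataset $S$, parameters \eqref{eq:param}, orthonormal basis $v_1,\dots,v_d$ (by default the standard basis).
\STATE Set $x_0\gets0$, and $Q_i\gets Q$ for all $i$.
\FOR{$t=0,\dots,T-1$}
\STATE Set $x_{t+1}\gets x_t$. Draw $\kappa$ uniformly from $\{0,\dots,M-1\}$.
\STATE Independently for each $j$, let $u_j=\pm2^\kappa$ with probability $4^{-\kappa}/2$ each, and $u_j=0$ otherwise.
\STATE For $b=1,\dots,m$, let $y_b\gets\Query\big(x_t,\sum_j\chi_{j,b}\,u_jv_j\big)$.
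\IF{$\sign(y)=\pm\chi_j$ for some $j$ with $u_j\ne0$}
\FOR{$h=0,\dots,\kappa$}
\STATE $y'\gets\Query(x_t,2^hv_j)$.
\STATE If $|y'|\ge\theta$, \emph{move} to $x_{t+1}\gets x_t-\eta\sign(y')\,2^hv_j$ and leave the loop over $h$.
\ENDFOR
\ENDIF
\ENDFOR
\ENSURE $x_\tau$, where $\tau$ is uniform on $\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

Let $\iota=m^{10}\log(100n)\log(1/\delta)$. The next two theorems are proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
There are absolute constants $c_0,c_1\ge1$ such that the following holds. Let $k$ be an integer with
\begin{equation}\label{eq:k}
k\ge c_0\,\frac{r\ell\Delta}{\alpha^2}\qquad\text{and}\qquad c_1\iota\Big(k+\frac{L^2}{\alpha^2}\Big)\le K .
\end{equation}
Then Algorithm~\ref{alg:sparse} is $(\varepsilon,\delta)$-DP and evaluates $\cO(nk\log^3d)$ per-sample losses. Fix $W\succeq0$ and let $\gamma=\max_j\norm{v_j}_\infty$. Under Assumption~\ref{asp:rank}, with probability at least $4/5$:
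\begin{itemize}
\item[$(i)$] $x_\tau$ is $\alpha$-stationary;
\item[$(ii)$] $x_\tau$ is a linear combination of at most $k$ of the vectors $v_j$;
\item[$(iii)$] $x_\tau=\bar x+\omega$, where
\[
\norm{\bar x}\le cD,\qquad \norm\omega_W\le cD\sqrt{\frac{\tr W}{k}},\qquad \norm\omega_\infty\le cD\log(2d)\Big(\frac1{\sqrt k}+\frac{\gamma\sqrt d}{k}\Big).
\]
\end{itemize}
\end{theorem}

\begin{remark}
The choice $k=\lceil c_0r\ell\Delta/\alpha^2\rceil$ satisfies \eqref{eq:k} as soon as
\begin{equation}\label{eq:rate}
\alpha^2\ \ge\ 2\sqrt{c_0c_1\iota}\;\frac{L\sqrt{r\ell\Delta+L^2}}{n\varepsilon}.
\end{equation}
Up to logarithms, the right side is at most the error bound $(\ell\Delta+L^2)\sqrt r/(n\varepsilon)$ of DPZero. At this accuracy both methods use $\tilde\cO(n^2\sqrt r)$ loss evaluations, for fixed $L,\ell,\Delta$. The number of changed weights has no logarithmic factor and matches Proposition~\ref{prop:sparse}. Appendix~\ref{app:square} converts $(i)$ into a bound on the expected squared gradient norm, which is the measure used in \cite{dpzero}.
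\end{remark}

A larger $k$ spreads the update over more basis vectors and shortens it. A basis of flat vectors spreads each move over several weights. These two choices are enough to meet Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:rate} holds.
\begin{itemize}
\item[$(i)$] The optimal radius of every symmetric norm $\norm\cdot_X$ is $\tilde\Theta(D\,\Gamma_X)$.
\item[$(ii)$] Let $\bar K\le s\le d$. The infimum of the $R$ for which $\{x:\norm x_0\le4s,\ \norm x_\infty\le R\}$ is attainable is $\tilde\Theta\big(D+D\sqrt{d/(\bar Ks)}\big)$.
\item[$(iii)$] For every $W\succeq0$, the optimal radius of $\norm\cdot_W$ is $\tilde\Theta\big(D\sqrt{\norm W_2+\tr(W)/K}\big)$.
\end{itemize}
Algorithm~\ref{alg:sparse} achieves all three upper bounds.
\end{theorem}

\begin{table}[ht]
\centering
\small
\caption{Size of the update when \eqref{eq:rate} holds and $K\le d$. Norms are in units of $D$, and logarithms are omitted. The first and last rows are optimal values. The middle row is a lower bound that applies to DPZero and to private gradient descent.}
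\begin{tabular}{lcccccc}
\toprule
& weights changed & $\ell_1$ & $\ell_p$, $1<p<2$ & $\ell_2$ & $\ell_p$, $p>2$ & $\ell_\infty$\\
\midrule
No privacy & $r\ell\Delta/\alpha^2$ & $\sqrt d$ & $d^{1/p-1/2}$ & $1$ & $1$ & $1$\\
Private, equivariant & $d$ & $d/\sqrt K$ & $d^{1/p}/\sqrt K$ & $\sqrt{d/K}$ & $1+d^{1/p}/\sqrt K$ & $1$\\
Private (\Alg) & $r\ell\Delta/\alpha^2$ & $\sqrt d$ & $\sqrt d\,K^{1/p-1}$ & $\sqrt{d/K}$ & $1+d^{1/p}/\sqrt K$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Part $(ii)$ is the price of sparsity. If a dimension-independent number of weights change, some must change by an amount of order $\sqrt d$. If each changes by $\cO(D)$, the Euclidean lower bound shows that $\tilde\Omega(d/K)$ of them must change.
\end{remark}

\begin{remark}
The damage to an earlier task is often modeled by a quadratic form $\norm{x-x_0}_W^2$ \cite{ewc}. By part $(iii)$, privacy adds about $D^2\tr(W)/K$ to its worst-case value. The lower bound allows the algorithm to know $W$, and the upper bound does not use $W$. So shaping the noise to avoid the sensitive directions gains only logarithmic factors in the worst case.
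\end{remark}

\section{Conclusion}

Under low effective rank, a private update has to be long, but it can be as sparse as a nonprivate one. Its optimal size in a symmetric norm is given by \eqref{eq:gamma}, and forward passes suffice to achieve it.

The results are theoretical. We have not run experiments, and the constants and powers of $\log d$ in \eqref{eq:rate} are too large to suggest practical settings. Like the analysis of DPZero, ours uses full batches, a small smoothing parameter, and a curvature bound that holds far from $x_0$. Two questions remain open. One is whether sparse updates need any dependence on $d$ in the sample size under approximate DP. The other is the optimal radius for matrix norms such as the nuclear norm.

\appendix

\section{Technical Lemmas}

\begin{lemma}\label{lm:isolate}
Let $g\in\R^d$ be nonzero, and draw $(\kappa,u)$ as in Algorithm~\ref{alg:sparse}. Call $j$ \emph{isolated} if
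\[
|u_jg_j|\ge\sqrt{8m}\,\norm g\qquad\text{and}\qquad \Big|\sum_{i\ne j}\chi_{i,b}\,u_ig_i\Big|\le\frac{|u_jg_j|}2\quad\text{for all }b\le m.
\]
Then some index is isolated with probability at least $q$.
\end{lemma}

\begin{proof}
Normalize $\norm g=1$. If $j$ is isolated, the vector $\sum_iu_ig_i\chi_i$ has sign pattern $\pm\chi_j$. Hence at most one index is isolated.

Fix $j$ with $g_j^2\ge1/(2d)$. There is an integer $\kappa_j\ge0$ with $8m\le4^{\kappa_j}g_j^2<32m$. It satisfies $4^{\kappa_j}<64md$, so $\kappa_j\le M-1$. The event $\{\kappa=\kappa_j,\ u_j\ne0\}$ has probability $4^{-\kappa_j}/M\ge g_j^2/(32mM)$, and on it the first condition holds.

Given this event, the other $u_i$ are independent with mean zero and variance one. By Chebyshev's inequality, each of the $m$ remaining conditions fails with probability at most $4/(8m)$. So $j$ is isolated with probability at least $g_j^2/(64mM)$. The indices with $g_j^2\ge1/(2d)$ carry at least half of $\norm g^2$, and summing over them gives $q$.
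\end{proof}

\begin{lemma}\label{lm:sym}
Let $\norm\cdot_X$ be symmetric and let $\mu=\min_{\bar K\le s\le d}\phi(s)/\sqrt s$. Write $x=x'+x''$, where $x'$ keeps the $\bar K$ entries of largest magnitude. Then
\[
\norm{x'}_1\le\frac{\sqrt{\bar K}}{\mu}\norm x_X,\qquad \norm{x''}\le\frac{\sqrt{\log d}}{\mu}\norm x_X.
\]
\end{lemma}

\begin{proof}
We may assume $x_1\ge\dots\ge x_d\ge0$. A symmetric norm is monotone in the magnitudes of the entries. Averaging the cyclic shifts of the first $\bar K$ entries of $x'$ gives $\phi(\bar K)\norm{x'}_1/\bar K\le\norm x_X$, which implies the first bound. For $j>\bar K$, monotonicity gives $x_j\le\norm x_X/\phi(j)\le\norm x_X/(\mu\sqrt j)$. Squaring and summing gives the second.
\end{proof}

\begin{lemma}[Freedman \cite{freedman}]\label{lm:freedman}
Consider a real martingale that starts at zero, has increments at most $A$ in absolute value, and has conditional variances summing to at most $V$. For $t>0$, its final value exceeds $\sqrt{2Vt}+2At/3$ in absolute value with probability at most $2e^{-t}$.
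\end{lemma}

\section{Detailed Proofs of the Lower Bounds}\label{app:lower}

For $a\ge0$ and $\beta>0$, let $\psi_{a,\beta}$ be the function that vanishes on $[a+\beta,\infty)$ and whose second derivative is the tent of height $2/\beta$ on $[a,a+\beta]$. It is nonnegative, convex and twice continuously differentiable. Its derivative lies in $[-1,0]$ and equals $-1$ on $(-\infty,a]$. Also $\psi_{a,\beta}(0)\le a+\beta$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The argument also covers $d=1$. Set $a=D/18$ and $\beta=4L/\ell$, and use the losses
\[
f(x;\xi)=L\,\psi_{a,\beta}(\ip\xi x),\qquad\norm\xi\le1.
\]
They are convex and $L$-Lipschitz, and $\nabla^2f\preceq\frac\ell2\xi\xi^\top$. The matrix $H=\frac\ell2\big(e_1e_1^\top+\frac1n\sum_i\xi_i\xi_i^\top\big)$ dominates $\nabla^2F_S$. It satisfies $\ell/2\le\norm H_2\le\ell$ and $\tr H\le\ell\le2\norm H_2$.

Suppose that at most $9\alpha n/L$ records are nonzero, and that these all have positive inner product with a common vector. Then $F_S$ attains its minimum, and by \eqref{eq:regime},
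\[
F_S(0)-\min F_S\le9\alpha(a+\beta)\le\Delta.
\]
Such a dataset satisfies Assumption~\ref{asp:rank} with $r=2$.

\paragraph{The nonprivate term.}
By duality, there is a Euclidean unit vector $v$ with $\ip vx\le\norm x_X/\Lambda_X$ for all $x$. Take $\lfloor\alpha n/L\rfloor+1\le2\alpha n/L$ copies of $v$, and let the other records be zero. If $\ip vx\le a$, the gradient norm exceeds $\alpha$. Hence $R\ge a\Lambda_X$.

Since $\phi(s)/\sqrt s\le\Lambda_X$, this proves the theorem when $\bar K=d$, and also when $d$ is below an absolute constant. From now on, $\bar K=\lceil K\rceil<d$ and $d$ is large.

\paragraph{A random dataset.}
Let $n_0=\lfloor1/\varepsilon\rfloor$ and $J=\lfloor8\alpha n/(n_0L)\rfloor+1$. Since $1\le\sqrt K\le\alpha n/(n_0L)\le2\sqrt K$, we have
\[
n_0J\le9\alpha n/L\le n,\qquad J\le18\sqrt{\bar K}.
\]
Draw $\Theta,G_1,\dots,G_J$ independently from $\cN(0,I_d)$, and put $Y_i=\Theta+G_i$. The dataset consists of $n_0$ copies of each $\clip_1(Y_i/(2\sqrt d))$, padded with zeros. For large $d$, Gaussian and chi-squared tail bounds show that with probability at least $0.99$, for all $i\le J$,
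\begin{equation}\label{eq:good}
\norm\Theta\le2\sqrt d,\qquad \norm{Y_i}\le2\sqrt d,\qquad \ip{Y_i}\Theta\ge d/2,\qquad \norm{Y_i}_\infty\le3\sqrt{\log d}.
\end{equation}
On this event the dataset satisfies the assumption. Moreover, if $\ip{Y_i}x\le2a\sqrt d$ for all $i$, then
\[
\norm{\nabla F_S(x)}\ge\Big\langle-\nabla F_S(x),\frac{\Theta}{\norm\Theta}\Big\rangle\ge\frac{n_0JL}{8n}>\alpha .
\]
So with probability at least $0.495$, \eqref{eq:good} holds and the output $x$ satisfies
\begin{equation}\label{eq:success}
\norm x_X\le R\qquad\text{and}\qquad \max_i\ip{Y_i}x>2a\sqrt d.
\end{equation}

\paragraph{Privacy controls the tail.}
Split $x=x'+x''$ as in Lemma~\ref{lm:sym}, breaking ties by index. Let $e=x''/\norm{x''}$, or $e=0$ if $x''=0$. Put $t=\sqrt{2\log(100J)}$.

If the $n_0$ records built from $Y_i$ are replaced by zeros, the output becomes independent of $G_i$. Apply group privacy conditionally on $\Theta,G_1,\dots,G_J$, and then average. Since $n_0\varepsilon\le1$, this gives
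\[
\Prob(\ip{G_i}e>t)\le3\exp(-t^2/2)+3n_0\delta .
\]
The sum of these bounds over $i$ is at most $0.06$.

The Gaussian vector $Z=\Theta-\sum_iG_i$ is uncorrelated with every $Y_i$. It is therefore independent of the dataset and of $e$. Its covariance is $(J+1)I$, so $\Prob(\ip Ze>t\sqrt{J+1})\le0.01$. Now $Y_i=Z+G_i+\sum_{i'}G_{i'}$. Hence, with probability at least $0.93$,
\begin{equation}\label{eq:trace}
\max_i\ip{Y_i}e\le2(J+1)t\le c\sqrt{\bar K\log d}.
\end{equation}

The events \eqref{eq:good}, \eqref{eq:success} and \eqref{eq:trace} hold together with positive probability. When they do, Lemma~\ref{lm:sym} gives
\[
2a\sqrt d<3\sqrt{\log d}\,\norm{x'}_1+c\sqrt{\bar K\log d}\,\norm{x''}\le\frac{cR\sqrt{\bar K}\log d}{\mu}.
\]
This bounds $R$ from below by the second term of $cD\Gamma_X/\log(2d)$, and the first term was handled above.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
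Let $s=\min\{d,\lceil r\ell\Delta/(16\alpha^2)\rceil\}$ and $\beta=\Delta/(2\alpha\sqrt s)$. Give every record the loss
\[
\frac{2\alpha}{\sqrt s}\sum_{j\le s}\psi_{0,\beta}(x_j).
\]
It is convex and $2\alpha$-Lipschitz, and its gap is at most $\Delta$. Its Hessian is diagonal, with at most $s$ nonzero entries, each at most $8\alpha^2/\Delta\le\ell$. Let $H$ be diagonal with first entry $\ell$, the next $s-1$ entries equal to $8\alpha^2/\Delta$, and the rest zero. Then $\tr H\le\ell+r\ell/2\le r\norm H_2$, so the assumption holds.

Each $j\le s$ with $x_j=0$ contributes $4\alpha^2/s$ to the squared gradient norm. At an $\alpha$-stationary point there are at most $s/4$ such indices.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:equiv}]
Let $U$ be a uniformly random orthogonal matrix. Assumption~\ref{asp:rank} is rotation-invariant. So for every dataset satisfying it, with probability at least $2/3$, the output $x$ is $\alpha$-stationary and $Ux$ lies in the attained set.

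For fixed $x\ne0$, the vector $Ux/\norm x$ is uniform on the sphere. Therefore
\[
\norm{Ux}_p\ge d^{1/p-1}\norm{Ux}_1\ge c\,d^{1/p-1/2}\norm x
\]
with probability at least $5/6$. Theorem~\ref{thm:lower} now applies to the Euclidean ball of radius $R\,d^{1/2-1/p}/c$, which proves the first claim. For the second, take a dataset on which $0$ is not $\alpha$-stationary. If $x\ne0$, then $Ux$ almost surely has no zero entry.
\end{proof}

\section{Detailed Proof and Analysis of \Alg{} (Algorithm~\ref{alg:sparse})}\label{app:upper}

We first prove Theorem~\ref{thm:upper}, with $c_0=5\cdot10^5$. Since $m\ge2$, we have $M\le m+3\le3m$. An iteration therefore makes at most $4m$ queries, and the number of loss evaluations is at most $8mnT=\cO(nkm^3)$.

\paragraph{Privacy guarantee.}
Fix the data-independent draws of $\kappa$, $u$ and $\tau$. The arguments of each query, and the final output, are functions of the earlier answers. Pad the run with queries in the direction $0$, so that the number of queries is fixed.

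For a given sequence of answers, the values $a_i$ and $Q_i$ depend on the dataset only through $\xi_i$. The squares of the values $a_i$ sum to at most $Q$. For neighboring datasets, let $\epsilon_j$ be the difference between the conditional means of the $j$-th answer. It follows that $\sum_j\epsilon_j^2\le4Q/n^2$ along every sequence of answers. The log-likelihood ratio is
\[
\mathcal L=\sum_j\frac{\epsilon_j^2}{2\sigma^2}+\sum_j\frac{\epsilon_jz_j}{\sigma^2}.
\]
Put $\rho=2Q/(n\sigma)^2$. The first sum is at most $\rho$. The second is a martingale with conditionally Gaussian increments of total variance at most $2\rho$. Thus $\E e^{t\mathcal L}\le e^{t(t+1)\rho}$, and the algorithm is $\rho$-zCDP.

From \eqref{eq:param} we have $\sigma\ge c\alpha/m^2$, $T\le cm^2k$ and $C\le cm^{5/2}L^2/\alpha$. Hence
\begin{equation}\label{eq:rho}
\rho\le c\,m^{10}\log(100n)\Big(k+\frac{L^2}{\alpha^2}\Big)\frac{\varepsilon^2}{K}.
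\end{equation}
For $c_1$ large enough, \eqref{eq:k} gives $\rho\le\varepsilon^2/(9\log(1/\delta))$, which implies $(\varepsilon,\delta)$-DP. This argument uses no assumption on the losses.

\paragraph{Utility guarantee.}
We analyze the \emph{unbudgeted} run, in which $Q=\infty$ and all other parameters and random draws are unchanged. The last step shows that it agrees with the actual run with high probability. Write $\E_t$ and $\Prob_t$ for conditioning on the history before iteration $t$. Let $\zeta_t=x_{t+1}-x_t$, let $\pi_t$ be the conditional probability of a move in iteration $t$, and let $N$ be the total number of moves.

\medskip\noindent\emph{Step 1: the answers are accurate.}
Let $\mathcal W_t$ be the list of directions queried in iteration $t$, and let $g^i=\nabla f(x_t;\xi_i)$. Each of the first $m$ directions $w$ has $\E_t[ww^\top]=I$. The loop over $h$ runs only for an index $j$ with $u_j^2=4^\kappa$, and
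\[
\sum_{h\le\kappa}4^h\ip{v_j}{g^i}^2\le\frac43\sum_{j'}u_{j'}^2\ip{v_{j'}}{g^i}^2 .
\]
The right side does not depend on which index was selected. Therefore
\begin{equation}\label{eq:influence}
\E_t\sum_{w\in\mathcal W_t}\ip w{g^i}^2\le\Big(m+\frac43\Big)L^2\le2mL^2 .
\end{equation}

Every queried direction has $\norm w^2\le64md^2$. By smoothness, each finite difference is within $\ell\lambda\norm w^2/2\le\nu$ of $\ip w{g^i}$. Clipping is $1$-Lipschitz, and $|\clip_C(y)-y|\le y^2/(4C)$. So
\[
|a_i-\ip w{g^i}|\le\nu+\frac{\ip w{g^i}^2}{4C}.
\]
Let $\mathcal E_t$ be the largest difference, in absolute value, between an answer in iteration $t$ and the corresponding $\ip w{\nabla F_S(x_t)}$. The largest of $4m$ noise magnitudes has mean at most $2\sigma\sqrt m$. With \eqref{eq:influence}, we obtain
\begin{equation}\label{eq:error}
\E_t\mathcal E_t\le2\sigma\sqrt m+\nu+\frac{mL^2}{2C}=3\nu=\frac{\theta q}{100}.
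\end{equation}

\medskip\noindent\emph{Step 2: the second moment of a step.}
At the start of the iteration, draw the noise values $z'_0,\dots,z'_{M-1}$ for the loop over $h$. For every $j$, let $h_j$ be the least $h<M$ for which the query in direction $2^hv_j$, with noise $z'_h$, would have an answer of magnitude at least $\theta$. If there is no such $h$, no move along $v_j$ is possible.

In the unbudgeted run, $h_j$ is determined by $S$, $x_t$ and $z'$. It is therefore conditionally independent of $(\kappa,u)$. A move along $v_j$ has length $\eta2^{h_j}$, and it requires both $\kappa\ge h_j$ and $u_j\ne0$. Thus
\[
\E_t\big[\ip{v_j}{\zeta_t}^2\,\big|\,z'\big]\le\eta^24^{h_j}\cdot\frac1M\sum_{h\ge h_j}4^{-h}\le\frac{4\eta^2}{3M}.
\]
Each step is a multiple of a single $v_j$, so its second-moment matrix is diagonal in this basis. Hence
\begin{equation}\label{eq:second}
\E_t[\zeta_t\zeta_t^\top]\preceq\frac{4\eta^2}{3M}\,I .
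\end{equation}

\medskip\noindent\emph{Step 3: there are few moves.}
When a move occurs,
\[
\ip{\nabla F_S(x_t)}{\zeta_t}\le-\eta(|y'|-\mathcal E_t)\le-\eta\theta+\eta\mathcal E_t.
\]
Taylor's theorem gives $F_S(x_{t+1})\le F_S(x_t)+\ip{\nabla F_S(x_t)}{\zeta_t}+\frac12\zeta_t^\top H\zeta_t$. By \eqref{eq:error}, \eqref{eq:second} and $\tr H\le r\ell$,
\[
\E_tF_S(x_{t+1})\le F_S(x_t)-\eta\theta\,\pi_t+\frac{\eta\theta q}{100}+\frac{2\eta^2r\ell}{3M}.
\]
The last term is also at most $\eta\theta q/100$, because
\[
\eta\theta=\frac{100\Delta}{k}\le\frac{\alpha^2}{5000\,r\ell}\le\frac{3\alpha^2}{12800\,r\ell}=\frac{3M\theta^2q}{200\,r\ell}.
\]
Summing over $t$ and using $qT=k$, we find
\begin{equation}\label{eq:moves}
\E N=\sum_t\E\pi_t\le\frac{\Delta}{\eta\theta}+\frac{2qT}{100}=0.03\,k .
\end{equation}
By Markov's inequality, $(ii)$ fails with probability at most $0.03$.

\medskip\noindent\emph{Step 4: a large gradient causes moves.}
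Suppose $\norm{\nabla F_S(x_t)}>\alpha$, and apply Lemma~\ref{lm:isolate} to $g_j=\ip{v_j}{\nabla F_S(x_t)}$. An isolated index has $|u_jg_j|>2\theta$. The exact values of the first $m$ queries then exceed $\theta$ in magnitude and have sign pattern $\pm\chi_j$.

If also $\mathcal E_t\le\theta$, the algorithm selects this $j$. It then moves at $h=\kappa$ at the latest, since the exact value there has magnitude $|u_jg_j|$. By \eqref{eq:error}, $\Prob_t(\mathcal E_t>\theta)\le q/100$. So in all cases
\[
\pi_t\ge q\,\mathbf 1\{\norm{\nabla F_S(x_t)}>\alpha\}-\frac q{100}.
\]
Averaging over $t$ and using \eqref{eq:moves}, we see that $(i)$ fails with probability at most $0.04$.

\medskip\noindent\emph{Step 5: the size of the update.}
Let $\bar x=\sum_{t<\tau}\E_t\zeta_t$ and $\omega=x_\tau-\bar x$. The parameters \eqref{eq:param} give
\[
V:=T\cdot\frac{4\eta^2}{3M}\le\frac{10^6D^2}{k},\qquad \norm{\zeta_t}\le\eta\sqrt{64md}\le\frac{600D\sqrt d}{k}.
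\]
The step vanishes when there is no move. So Cauchy--Schwarz and \eqref{eq:second} give $\norm{\E_t\zeta_t}\le\sqrt{\pi_tV/T}$. A second application of Cauchy--Schwarz, with \eqref{eq:moves}, gives
\[
\E\norm{\bar x}\le\sqrt{V\,\E N}\le cD.
\]

Given $\tau$, the vector $\omega$ is a sum of martingale differences whose conditional covariances sum to at most $VI$. Hence $\E\norm\omega_W^2\le V\tr W$. Each coordinate of $\omega$ has increments at most $1200\gamma D\sqrt d/k$ in absolute value.

Apply Markov's inequality to $\norm{\bar x}$ and to $\norm\omega_W^2$. Apply Lemma~\ref{lm:freedman} to each coordinate of $\omega$, with $t=\log(200d)$. For a suitable constant, $(iii)$ fails with probability at most $0.03$.

\medskip\noindent\emph{Step 6: the budgets are rarely exhausted.}
Fix a record $i$, and let $P_t$ be the sum of its values $a_i^2$ in iteration $t$. Then $P_t\le4mC^2$. Since $a_i^2\le2\ip w{g^i}^2+2\nu^2$ and $8\nu^2\le L^2$, \eqref{eq:influence} gives $\E_tP_t\le5mL^2$. The inequality $e^y\le1+1.8y$ on $[0,1]$ yields
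\[
\E\exp\Big(\frac{\sum_tP_t}{4mC^2}\Big)\le\exp\Big(\frac{9mL^2T}{4mC^2}\Big).
\]
By Markov's inequality and the choice of $Q$, we have $\Prob(\sum_tP_t>Q)\le1/(100n)$.

With probability at least $0.99$, no record spends more than $Q$ in the unbudgeted run. On that event, induction over the queries shows that the actual run is identical to it. The total failure probability is at most $0.03+0.04+0.03+0.01<1/5$. This proves Theorem~\ref{thm:upper}. \qed

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition \eqref{eq:rate} says that $K\ge4c_0c_1\iota\,(r\ell\Delta+L^2)/\alpha^2$. So $k=\lfloor K/(2c_1\iota)\rfloor$ satisfies \eqref{eq:k}, and $K/(4c_1\iota)\le k\le K$. We use this $k$ in all three parts.

\medskip\noindent\emph{Part $(ii)$.}
Let $b=\lceil s/\bar K\rceil$. Partition the coordinates into blocks with sizes in $[b,2b)$, and take the orthonormal discrete cosine basis on each block. Every basis vector has fewer than $2b$ nonzero entries, and $\gamma\le\sqrt{2/b}\le\sqrt{2\bar K/s}$.

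Consider the event of Theorem~\ref{thm:upper}. If $\bar K<d$, then $\norm{x_\tau}_0\le2bk\le4s$. If $\bar K=d$, then $s=d$ and this bound is trivial. Moreover,
\begin{equation}\label{eq:flat}
\norm{\bar x}\le cD,\qquad \norm\omega_\infty\le\tilde\cO(D)\Big(\frac1{\sqrt{\bar K}}+\sqrt{\frac{d}{\bar Ks}}\Big)=\tilde\cO\Big(D\sqrt{\frac{d}{\bar Ks}}\Big).
\end{equation}
This proves the upper bound. The set in $(ii)$ lies in the $\ell_\infty$ ball of radius $R$ and in the Euclidean ball of radius $2\sqrt s\,R$. Theorem~\ref{thm:lower} for these two norms gives the lower bound.

\medskip\noindent\emph{Part $(i)$.}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, use the construction above with the minimizing $s$ in \eqref{eq:gamma}. Let $\Pi$ be the coordinate projection onto the support of $x_\tau$, which has at most $4s$ elements. Then $x_\tau=\Pi\bar x+\Pi\omega$, and \eqref{eq:flat} gives
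\[
\norm{x_\tau}_X\le\Lambda_X\norm{\bar x}+4\phi(s)\norm\omega_\infty=\tilde\cO(D\,\Gamma_X).
\]

\medskip\noindent\emph{Part $(iii)$.}
The upper bound follows from Theorem~\ref{thm:upper}$(iii)$ and $\norm{\bar x}_W\le\norm W_2^{1/2}\norm{\bar x}$.

For the lower bound, let $w_1\ge\dots\ge w_d$ be the eigenvalues of $W$, and suppose that the ball of radius $R$ is attainable. Fix $s$ with $w_s>0$, and let $E_s$ be the span of $s$ leading eigenvectors. Given losses on $E_s$, extend them to be constant along $E_s^\perp$, run the algorithm, and project its output onto $E_s$. This preserves privacy, Assumption~\ref{asp:rank} and stationarity. It attains the Euclidean ball of radius $R/\sqrt{w_s}$ in dimension $s$. By Theorem~\ref{thm:lower},
\[
R^2\ge\frac{cD^2w_s\,(1+s/K)}{\log^2(2d)}.
\]
Taking $s=1$ gives the term $\norm W_2$. Maximizing over $s$ gives the trace term, because $\tr W\le(1+\log d)\max_ssw_s$.
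\end{proof}

\section{Extension to the Expected Squared Gradient Norm}\label{app:square}

\begin{corollary}
Suppose $K\ge c\,\iota\log^2(L/\alpha)\,(r\ell\Delta+L^2)/\alpha^2$ for a large enough absolute constant $c$. Then there is an $(\varepsilon,\delta)$-DP zeroth-order algorithm that uses $\tilde\cO(nr\ell\Delta/\alpha^2)$ loss evaluations and always changes $\cO(r\ell\Delta/\alpha^2)$ weights. Under Assumption~\ref{asp:rank}, its output satisfies $\E\norm{\nabla F_S(x)}^2\le257\alpha^2$.
\end{corollary}

\begin{proof}
Let $k=\lceil c_0r\ell\Delta/\alpha^2\rceil$, and let $B$ be an odd integer of order $\log(L/\alpha)$ with a large enough constant. Note that $L/\alpha\le n$ by \eqref{eq:regime}. Run Algorithm~\ref{alg:sparse} independently $B$ times in the standard basis. Replace by $0$ any output with more than $k$ nonzero entries.

At each of these $B$ candidates, make $B$ unbudgeted queries in fresh $\cN(0,I_d)$ directions. Score the candidate by the median magnitude of its answers. Return a candidate with the lowest score.

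Each extra query has sensitivity $2C/n$, and $C^2\le Q$. The whole procedure is therefore $(B+B^2)\rho$-zCDP. By \eqref{eq:rho} and the hypothesis, it is $(\varepsilon,\delta)$-DP.

Consider a candidate with gradient $g$. The exact value of a query has law $\cN(0,\norm g^2)$, so its magnitude lies in $[\norm g/4,\,2\norm g]$ with probability at least $0.75$. As in Step 1, the mean error of the answer is at most $\sigma+\ell\lambda d/2+L^2/(4C)\le\alpha/100$. So each answer has magnitude in $[\norm g/4-\alpha,\ 2\norm g+\alpha]$ with probability at least $0.74$.

By Hoeffding's inequality, all the scores lie in their intervals except with probability $Be^{-B/9}$. Some candidate is $\alpha$-stationary except with probability $5^{-B}$. The choice of $B$ makes the sum of these probabilities at most $\alpha^2/L^2$.

Outside these events the lowest score is at most $3\alpha$, so the returned point has gradient norm at most $16\alpha$. Inside them the gradient norm is at most $L$. Hence $\E\norm{\nabla F_S(x)}^2\le256\alpha^2+\alpha^2$.
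\end{proof}

\end{document}
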